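# Risk-sensitive draining of Markovian queueing networks and explicit solution of a related differential game

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the control of a Markovian queueing network so as to minimize $Ee^{c\sigma}$, where $\sigma$ is the time needed to bring the population down to a large fixed level. The first main result holds whenever service can be switched off. It identifies the critical value $c^*$ above which the cost cannot be kept finite and, for all but countably many $c<c^*$, the exponential growth rate of the cost in the initial state. The second concerns subcritical networks with uncontrolled routing, such as open multiclass networks. For every $c<c^*$ the rate is given in closed form by a single bottleneck. Moreover, whatever the size of the network, $c^*$ lies between $3/4$ and $1$ times the busy period exponent of the slowest station in isolation. The constant $3/4$ cannot be raised above $8/9$. For deterministic routes the rate is the value of a differential game proposed by Atar and Dupuis, with a suitable payoff for plays that never end. The limit they stated formally for exact emptying holds for small $c$, but can fail for $c<c^*$.

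## 1 Introduction and motivation

A congested queueing network should be drained both quickly and reliably. A criterion that reflects these two requirements is the risk-sensitive cost $Ee^{c\sigma}$, where $\sigma$ is the draining time and $c>0$. It controls the tail of $\sigma$, and it also bounds the mean of $\sigma$ when the model is misspecified [8]. The largest $c$ for which the cost can be made finite plays the role of the optimal attenuation level in $H^\infty$ control.

Atar and Dupuis [2] introduced a differential game for problems of this kind, with the aim of making explicit solutions possible. They characterized its value when the disturbance is subject to hard constraints. The risk-sensitive case, where the disturbance pays an entropy cost, was left open. Their paper ends with the formal statement that this game gives the logarithmic asymptotics of the optimal cost for large initial states. In the present paper we determine these asymptotics for Markovian networks of arbitrary topology, and we solve the game.

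The answer is easiest to state for an open multiclass network with Poisson arrivals of rates $\lambda_i$, exponential services, Markov routing, preemptive scheduling and all loads less than one. Let $W_k$ be the total work that a job will require from station $k$, and let $E_i$ denote expectation for a job now in class $i$. Set

$$\Lambda_k(s)\doteq\sum_i\lambda_i\left(E_ie^{sW_k}-1\right),\qquad c_k\doteq\max_{s\ge0}\,[s-\Lambda_k(s)]. \tag{1.1}$$

Then $c_k$ is the decay rate of the busy period of an $M/G/1$ queue that receives this work as soon as the job enters the network (see, e.g., [13]). Let $s_k(c)$ be the smallest root of $s-\Lambda_k(s)=c$, and let $\sigma$ be the time at which the population falls to a sufficiently large fixed level. We identify a number $c^*$ such that for $c<c^*$

$$\lim_{n\to\infty}\frac1n\log\inf E_{\lfloor nx\rfloor}e^{c\sigma}=\max_k\sum_i x_i\log E_ie^{s_k(c)W_k}, \tag{1.2}$$

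while for $c>c^*$ there are states from which no policy has finite cost. We also prove that

$$\tfrac34\min_kc_k\le c^*\le\min_kc_k. \tag{1.3}$$

Thus below $c^*$ the network can be drained, on the exponential scale, as well as its worst station in isolation. The interaction between stations is felt only in $c^*$. There it costs at most one quarter, regardless of the number of stations, the number of classes and the lengths of the routes. Some loss is unavoidable, since already for two stations no constant larger than $8/9$ is possible in (1.3).

These facts follow from a more general result that also allows routing control. If $H$ is the Hamiltonian of the network, the limit is the support function of the smallest convex lower set on whose upper boundary $H+c\le0$, except possibly at countably many $c$. The same construction solves the game of [2] for Harrison–Reiman constraint directions. It follows that the formal statement in [2] is correct for small $c$, and for all $c<c^*$ if the origin is replaced by a large bounded set. Without this replacement it can fail.

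The closest earlier work is that of Dupuis [6], who found an explicit formula for the game under hard constraints. With no disturbance at all one recovers the draining problem for fluid networks [16]. Atar, Dupuis and Shwartz proved convergence to a game for a different criterion, the escape time from a bounded domain, when routes are deterministic [3], and solved that game for tandem queues [4]. In all these problems the running cost has a fixed sign. In ours it does not, and neither the horizon nor the domain is bounded. For Jackson networks, which involve no scheduling, Ignatiouk-Robert and Tibi [11] built Lyapunov functions from the vectors in (1.2). They proved the counterpart of the upper bound in (1.3), and equality for certain routing matrices. We know of no earlier lower bound for multiclass networks with a constant independent of the network. Indeed, a policy with a stable fluid model need not yield any exponential rate [9].

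Some of our tools have familiar sources. Convex solutions of nonconvex Hamilton–Jacobi equations were represented as envelopes of linear ones by Hopf (see [5]). Our lower bound is related to the fact that convex envelopes preserve supersolutions [1]. The policy we use is a back-pressure rule [14], and homogeneous Lyapunov functions were used to prove large deviation optimality in [15].

Section 2 formulates the problem and constructs the convex set. The general limit theorem is proved in Section 3, and (1.2) and (1.3) are proved in Section 4. Section 5 treats the differential game, and Section 6 contains three examples.

## 2 Formulation of the Control Problem

We write $|x|\doteq\sum_i|x_i|$, $\|x\|$ for the Euclidean norm, and $\mathbf 1\doteq(1,\dots,1)$. Inequalities between vectors are componentwise. Jobs belong to classes $1,\dots,d$, and the index $0$ stands for the outside. Accordingly $e_0\doteq0$, and the zeroth component of any vector is taken to be zero.

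Let $\mathcal U$ be a finite set of control values. For distinct $i,j\in\{0,\dots,d\}$, each $u\in\mathcal U$ specifies a rate $q_u(i,j)\ge0$ at which a job moves from $i$ to $j$. A *controlled process* consists of a filtered probability space, a progressively measurable $\mathcal U$-valued process $u(t)$, and an adapted jump process $X$ in $\mathbb Z^d_+$. The process $X$ makes the jump $e_j-e_i$ with intensity $q_{u(t)}(i,j)$, except that moves out of an empty class are suppressed. We assume that service to any class can be switched off.

**Condition 2.1** *For each $u\in\mathcal U$ and $i\ge1$ there is $u'\in\mathcal U$ such that $q_{u'}(i,\cdot)=0$ and $q_{u'}(l,\cdot)=q_u(l,\cdot)$ for $l\ne i$.*

For $c>0$ and $R\in\mathbb Z_+$ let

$$\sigma_R\doteq\inf\{t:|X(t)|\le R\},\qquad U_{c,R}(x)\doteq\inf Ee^{c\sigma_R}\in[1,\infty],$$

where the last infimum is over controlled processes with $X(0)=x$. The Hamiltonian, which need not be convex or concave, is

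$$H(p)\doteq\min_{u\in\mathcal U}H_u(p),\qquad H_u(p)\doteq\sum_{i\ne j}q_u(i,j)\left(e^{p_j-p_i}-1\right). \tag{2.1}$$

The next condition describes networks in which only the allocation of service is controlled.

**Condition 2.2** *We have $\mathcal U\subset\mathbb R^d_+$, $q_u(0,j)=\lambda_j$, and $q_u(i,j)=u_i\mu_iP_{ij}$ for $i\ge1$. Here $\mu_i>0$, the matrix $P=(P_{ij})_{i,j\ge1}$ is substochastic with zero diagonal and spectral radius less than one, and $P_{i0}\doteq1-\sum_{j\ge1}P_{ij}$. Every class $i$ has $u_i>0$ for some $u$, and can be reached from a class with positive arrival rate.*

Under Condition 2.2,

$$H(p)=\sum_i\lambda_i(e^{p_i}-1)-\max_{u\in\mathcal U}\langle u,w(p)\rangle,\qquad w_i(p)\doteq\mu_i\Big(1-\sum_{j=0}^dP_{ij}e^{p_j-p_i}\Big). \tag{2.2}$$

The construction that follows uses only a continuous function $H$ with $H(0)=0$, and a closed convex set $\mathcal C\subset\mathbb R^d_+$ such that $0\in\mathcal C$ and $\mathcal C+t\mathbf 1\subset\mathcal C$ for $t\ge0$. For general networks we take

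$$\mathcal C=\mathbb R^d_+. \tag{2.3}$$

Under Condition 2.2 it is more convenient to take

$$\mathcal C=\{p\in\mathbb R^d_+:w(p)\ge0\}. \tag{2.4}$$

This set has the required properties because each $w_i$ is concave, $w(0)=0$ and $w(p+t\mathbf 1)\ge w(p)$.

**Definition 2.1** *A closed convex set $K\subset\mathcal C$ with $0\in K$ is a lower set if $p\in K$, $p'\in\mathcal C$ and $p'\le p$ imply $p'\in K$. Its upper boundary is*

$$\partial^+K\doteq\{p\in K:p+t\mathbf 1\notin K\text{ for all }t>0\}.$$

*A $c$-barrier is a lower set $K$ such that $H+c\le0$ on $\partial^+K$.*

If $p+t\mathbf 1\in K$ with $t>0$, then all points of $\mathcal C$ near $p$ lie in $K$. Hence $\partial^+K$ is just the boundary of $K$ relative to $\mathcal C$. Note that $\mathcal C$ itself is a $c$-barrier.

**Lemma 2.2** *The intersection $K_c$ of all $c$-barriers is a $c$-barrier, and it is nondecreasing in $c$. A continuous path in $\mathcal C$ that starts in $K_c$, and along which $H+c>0$, stays in $K_c$.*

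**Proof** Clearly $K_c$ is a lower set. Let $p\in\partial^+K_c$ and $t>0$. Some $c$-barrier $K$ does not contain $p+t\mathbf 1$, and so $p+t'\mathbf 1\in\partial^+K$ for some $t'\in[0,t)$. Letting $t\to0$ gives $H(p)+c\le0$. Monotonicity holds because a $c'$-barrier is a $c$-barrier when $c<c'$. The path in the last sentence does not meet the relative boundary of $K_c$, and hence cannot leave $K_c$. ∎

For $x\in\mathbb R^d_+$ we now define

$$V_c(x)\doteq\sup_{p\in K_c}\langle p,x\rangle,\qquad c^*\doteq\sup\{c\ge0:K_c\text{ is bounded}\}. \tag{2.5}$$

Equivalently, $c^*$ is the supremum over bounded lower sets $K$ of $\min_{\partial^+K}(-H)$.

**Remark** For a stable $M/M/1$ queue and $0<c<(\sqrt\mu-\sqrt\lambda)^2$, the set where $H+c\le0$ is an interval $[p_-,p_+]$. Both $p_-x$ and $p_+x$ solve $H(DV)+c=0$, and $K_c=[0,p_-]$ selects the first.

The upper bounds will use the following smooth approximation (the Moreau envelope) of a support function.

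**Lemma 2.3** *Let $K$ be a bounded lower set, $r\doteq\max_{p\in K}|p|$ and $M>0$. Let $\Pi(x)$ be the Euclidean projection of $x/M$ on $K$, and*

$$f(x)\doteq\max_{p\in K}\left[\langle p,x\rangle-\tfrac M2\|p\|^2\right].$$

*Then $0\le f(x)\le\max_{p\in K}\langle p,x\rangle$, and $Df=\Pi$ is Lipschitz with constant $1/M$. Moreover, for $x\in\mathbb R^d_+$:*

1. *if $|x|>Mr$ then $\Pi(x)\in\partial^+K$;*
2. *if $x_i=0$ then $\Pi(x)-te_i\notin\mathcal C$ for all $t>0$.*

**Proof** The first assertions are standard, since $f(x)=\|x\|^2/(2M)-\frac M2\operatorname{dist}(x/M,K)^2$ and $0\in K$. Let $p=\Pi(x)$. If $p+t\mathbf 1\in K$ for some $t>0$, then $\langle x/M-p,\mathbf 1\rangle\le0$, and so $|x|\le Mr$. If $x_i=0$ and $p-te_i\in\mathcal C$, then $p-te_i$ lies in $K$ and is closer to $x/M$ than $p$, which is impossible. ∎

## 3 The Large Deviation Limit

Let $V_{c+}\doteq\lim_{c'\downarrow c}V_{c'}$. The functions $V_c$ are monotone in $c$ and Lipschitz in $x$, uniformly for $c$ in compact subsets of $(0,c^*)$. Hence $V_{c+}=V_c$ for all but countably many $c\in(0,c^*)$.

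**Theorem 3.1** *Assume Condition 2.1 and let $\mathcal C$ be given by (2.3), or assume Conditions 2.1 and 2.2 and let $\mathcal C$ be given by (2.4).*

*(a) If $0<c<c'<c^*$, there are $R_0<\infty$ and a stationary feedback control under which*

$$E_xe^{c\sigma_R}\le e^{V_{c'}(x)}\qquad\text{for all }x\in\mathbb Z^d_+,\ R\ge R_0.$$

*(b) If $c>c^*$, then for every $R$ there is $x$ with $U_{c,R}(x)=\infty$.*

*(c) Let $x^n\in\mathbb Z^d_+$ and $x^n/n\to x$. For all $c>0$ and all $R$,*

$$\liminf_{n\to\infty}\frac1n\log U_{c,R}(x^n)\ge V_c(x).$$

*If $c<c^*$ and $U_{c,R}$ is finite everywhere, as it is for all large $R$, then the limit superior is at most $V_{c+}(x)$.*

**Remark** Parts (a) and (b) show that the two choices of $\mathcal C$ give the same $c^*$. Part (a) also yields a small gain inequality (cf. [8]). If $\mathbb P$ is the law of the path up to $\sigma_R$ under this feedback and $\mathbb Q$ is any other law, then $cE^{\mathbb Q}\sigma_R$ is at most $V_{c'}(x)$ plus the relative entropy of $\mathbb Q$ with respect to $\mathbb P$.

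**Proof** We begin with (a). Apply Lemma 2.3 with $K=K_{c'}$, and let the feedback $u(x)$ minimize $H_u(\Pi(x))$. Fix $x$ with $|x|>Mr$, and write $p=\Pi(x)$ and $u=u(x)$. Then $H_u(p)\le-c'$.

We claim that if $x_i=0$, the terms of $H_u(p)$ that correspond to moves out of $i$ have a nonnegative sum. In the case (2.3) this holds because part 2 of Lemma 2.3 gives $p_i=0$. In the case (2.4) the sum is $-u_iw_i(p)$. If $w_i(p)>0$ then $p_i>0$, and a small decrease of $p_i$ keeps $w_i$ positive without decreasing any other $w_l$. Since this contradicts the lemma, $w_i(p)=0$.

Thus suppressing these moves does not increase $H_u(p)$. Since $f(x+e_j-e_i)-f(x)\le p_j-p_i+1/M$, the generator $\mathcal L$ of the resulting process satisfies

$$e^{-f(x)}\mathcal Le^f(x)\le-c'+\bar q\,e^r\left(e^{1/M}-1\right),\qquad\bar q\doteq\max_u\sum_{i\ne j}q_u(i,j).$$

Choose $M$ so that the right side is at most $-c$, and let $R_0\ge Mr$. For $R\ge R_0$ the process $e^{f(X(t))+ct}$, stopped at $\sigma_R$, is a nonnegative supermartingale. Since $0\le f\le V_{c'}$, part (a) follows.

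For the upper bound in (c), use this feedback until $|X|\le R_0\vee R$, and a nearly optimal control afterwards. This gives

$$U_{c,R}(x)\le e^{V_{c'}(x)}\max_{|z|\le R_0\vee R}U_{c,R}(z).$$

We insert $x^n$, let $n\to\infty$, and then let $c'\downarrow c$.

We next prove the lower bound. Write $U=U_{c,R}$ and $\sigma=\sigma_R$, and let

$$K^\circ\doteq\Big\{p\in\mathcal C:\inf_xU(x)e^{-\langle p,x\rangle}>0\Big\}.$$

This set is convex, contains $0$, and contains every point of $\mathcal C$ that lies below one of its points. Let $K$ be its closure. If $p\in K$, $p'\in\mathcal C$, $p'\le p$ and $\varepsilon\in(0,1)$, then $(1-\varepsilon)p'$ lies below a point of $K^\circ$, and so belongs to $K^\circ$. Hence $K$ is a lower set and $(1-\varepsilon)K\subset K^\circ$. We will show that $K$ is a $c$-barrier. It then follows that $K\supset K_c$, which gives the lower bound.

Let $\bar p\in K$ satisfy $2\delta\doteq H(\bar p)+c>0$. We must show that $\bar p\notin\partial^+K$. Set

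$$p\doteq(1-\varepsilon)\bar p,\qquad p'\doteq\bar p+\varepsilon\mathbf 1,\qquad\theta\doteq\varepsilon(1+|\bar p|).$$

Then $p'-p\le\theta\mathbf 1$, and there is $\kappa>0$ with $U(y)\ge\kappa e^{\langle p,y\rangle}$ for all $y$. Consider any controlled process with $X(0)=x$ and $Ee^{c\sigma}<\infty$. Let $N(t)$ count the external arrivals, and let

$$Z(t)\doteq\exp\left(\langle p',X(t)\rangle-\theta N(t)+(c-\delta)t\right).$$

By Condition 2.1, the jump intensities at any time, after suppression, are the rates of some element of $\mathcal U$. The drift of $Z$ is therefore at least $Z(t)[H(\bar p)+c-\delta-O(\varepsilon)]$, where the error does not depend on the state or the control. Fix $\varepsilon$ so that this is nonnegative. Since $|X(t)|\le|x|+N(t)$ and $N$ has bounded intensity, $Z$ is a submartingale. The same inequality gives $\langle p'-p,X(T)\rangle\le\theta|x|+\theta N(T)$, and hence

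$$e^{\langle p',x\rangle}\le EZ(\sigma\wedge T)\le e^{|p'|R}Ee^{c\sigma}+e^{\theta|x|-\delta T}E\left[e^{cT+\langle p,X(T)\rangle};\sigma>T\right]. \tag{3.1}$$

Conditioned on $\{\sigma>T,X(T)=y\}$, the process after time $T$ is a controlled process that starts at $y$. Therefore

$$Ee^{c\sigma}\ge E\left[e^{cT}U(X(T));\sigma>T\right]\ge\kappa E\left[e^{cT+\langle p,X(T)\rangle};\sigma>T\right],$$

and the last term in (3.1) tends to zero as $T\to\infty$. We conclude that $U(x)\ge e^{\langle p',x\rangle-|p'|R}$ for all $x$. Thus $\bar p+\varepsilon\mathbf 1\in K$, as required.

It remains to prove (b). Suppose that $a\doteq\max_{|z|=R+1}U(z)$ is finite. Given $|x|>R$, choose $z\le x$ with $|z|=R+1$ and set the jobs $x-z$ aside. Run a controlled process from $z$, and switch off each class whenever it is empty in that process, so that the jobs set aside never move. This shows that $U(x)\le a\max_{|y|=|x|-1}U(y)$, and so $U(x)\le a^{|x|}$. Then $K$ is bounded, and so is $K_c\subset K$. Hence $c\le c^*$. ∎

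## 4 A Bottleneck Formula for Networks with Uncontrolled Routing

In this section we assume Conditions 2.1 and 2.2 and use (2.4). The nonnegative vectors that lie below a convex combination of points of $\mathcal U$ form a polytope $\{v\ge0:Av\le\mathbf 1\}$, where $A$ is a nonnegative $m\times d$ matrix with no zero row or column. We call the rows $A_k$ *stations*. In a multiclass network $A_k$ is the indicator of the classes served at station $k$, but general scheduling constraints are also covered. By linear programming duality, for $\eta\in\mathbb R^d_+$

$$h(\eta)\doteq\max_{u\in\mathcal U}\langle u,\eta\rangle=\min\{|y|:y\in\mathbb R^m_+,\ A^Ty\ge\eta\}. \tag{4.1}$$

Let $\xi$ be the Markov chain on $\{0,\dots,d\}$ that jumps from $i$ to $j$ at rate $\mu_iP_{ij}$ and is absorbed at $0$. It describes a job that never waits. Let $E_i$ refer to $\xi(0)=i$, and let $E_\lambda\doteq\sum_i\lambda_iE_i$. For $\eta\in\mathbb R^d_+$ set

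$$Y(\eta)\doteq\int_0^\infty\eta_{\xi(t)}dt,\qquad\psi_i(\eta)\doteq\log E_ie^{Y(\eta)},\qquad\Lambda(\eta)\doteq E_\lambda\left[e^{Y(\eta)}-1\right].$$

The functions $\psi_i$ and $\Lambda$ take values in $[0,\infty]$, are convex and nondecreasing, and vanish at $0$.

Let $W_k\doteq Y(A_k)$ and $\rho_k\doteq E_\lambda W_k$. Define $\Lambda_k(s)=\Lambda(sA_k)$ and $c_k$ as in (1.1), and let $\underline c\doteq\min_kc_k$. For $0<c\le c_k$ let $s_k=s_k(c)$ be the smallest positive root of $s-\Lambda_k(s)=c$, and let $p^k\doteq\psi(s_kA_k)$. For $0<c\le\underline c$ define the bounded lower set

$$B_c\doteq\{p\in\mathcal C:p\text{ lies below a convex combination of }p^1,\dots,p^m\}.$$

**Theorem 4.1** *Assume Conditions 2.1 and 2.2, and that $\rho_k<1$ for all $k$.*

*(a) The number $c^*$ is the supremum of those $c\in(0,\underline c]$ for which $H+c\le0$ on $\partial^+B_c$, and*

$$\tfrac34\,\underline c\le c^*\le\underline c.$$

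*(b) Let $0<c<c^*$. For all sufficiently large $R$, whenever $x^n/n\to x$,*

$$\lim_{n\to\infty}\frac1n\log U_{c,R}(x^n)=V_c(x)=\max_k\langle p^k,x\rangle. \tag{4.2}$$

*(c) There is $c_0>0$ such that (4.2) holds for every $R\ge0$ when $0<c\le c_0$.*

The proof uses three lemmas, all under the assumptions of the theorem. The first introduces coordinates on $\mathcal C$.

**Lemma 4.2** *The set $D\doteq\{\eta:\psi(\eta)\text{ is finite}\}$ is bounded and relatively open in $\mathbb R^d_+$. The map $\psi$ is a continuous bijection from $D$ onto $\mathcal C$ with inverse $w$, and so*

$$H(\psi(\eta))=\Lambda(\eta)-h(\eta),\qquad\eta\in D. \tag{4.3}$$

*Suppose that $\eta(t)$, $t\ge0$, is a continuous, nondecreasing and unbounded path, with $\psi(\eta(0))\in K_c$ and $\Lambda(\eta(t))-h(\eta(t))+c>0$ for all $t$. Then $K_c$ is unbounded.*

**Proof** Let $G$ be the $d\times d$ matrix with entries $\mu_iP_{ij}+(\eta_i-\mu_i)\delta_{ij}$, and let $g_i\doteq\mu_iP_{i0}$. The matrices $e^{tG}$ are nonnegative, and by the Feynman–Kac formula the vector $z\doteq(e^{\psi_i(\eta)})$ equals $\int_0^\infty e^{tG}g\,dt$. If $z$ is finite then $e^{tG}z\to0$, and since $z\ge\mathbf 1$ the matrix $G$ is stable. The converse is clear. Hence $D$ is relatively open. It is bounded because stability forces $\eta_i<\mu_i$.

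On $D$ the vector $z$ is the unique solution of $Gz+g=0$, and it depends continuously on $\eta$. This equation says exactly that $w(\log z)=\eta$. Conversely, let $p\in\mathcal C$ and $\eta=w(p)$. Then $\zeta\doteq(e^{p_i})$ solves $G\zeta+g=0$, so that $\int_0^te^{sG}g\,ds=\zeta-e^{tG}\zeta\le\zeta$. Thus $\eta\in D$ and $p=\psi(\eta)$. Equation (4.3) now follows from (2.2).

The path in the last assertion leaves $D$ at a first time $t^*$. By Lemma 2.2, $\psi(\eta(t))\in K_c$ for $t<t^*$. By monotone convergence, $|\psi(\eta(t))|\to\infty$ as $t\uparrow t^*$. ∎

Since every class can be reached, $\Lambda$ is finite exactly on $D$. Hence $\Lambda_k$ is smooth on a bounded interval, has positive derivatives of all orders, and tends to infinity at the right endpoint. As $\Lambda_k'(0)=\rho_k<1$, the maximum $c_k$ is positive and is attained at a unique point $\hat s_k$. The root $s_k(c)\le\hat s_k$ is continuous in $c$.

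The next lemma shows that $K_c$ is either as small as it could be or unbounded.

**Lemma 4.3** *If $c>\underline c$ then $K_c$ is unbounded. If $0<c\le\underline c$ then $B_c\subset K_c$. In the latter case $K_c=B_c$ if $B_c$ is a $c$-barrier, and $K_c$ is unbounded otherwise.*

**Proof** By (4.1), $h(sA_k)\le s$. If $c>c_k$, Lemma 4.2 therefore applies to the path $tA_k$, and $K_c$ is unbounded. If $c\le c_k$, then $H+c>0$ along the path $\psi(sA_k)$, $0\le s<s_k$, which starts at $0$. Hence $p^k\in K_c$, and $B_c\subset K_c$ when $c\le\underline c$. If $B_c$ is a $c$-barrier, equality follows from the minimality of $K_c$.

Now consider any $p\in\partial^+B_c$. Let $\eta\doteq w(p)$, and let $y$ attain the minimum in (4.1). We claim that

$$a\doteq\sum_k y_k/s_k\ge1. \tag{4.4}$$

If $a<1$, then monotonicity and convexity give $p\le\psi(A^Ty)\le\sum_k(y_k/s_k)p^k$. Adding the strictly positive vector $\frac{1-a}m\sum_kp^k$ to the right side produces a convex combination of the $p^k$. Hence $p+t\mathbf 1\in B_c$ for small $t>0$, a contradiction.

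Suppose in addition that $H(p)+c>0$, and define the convex function

$$F(v)\doteq\Lambda(A^Tv)-|v|+c,\qquad v\in\mathbb R^m_+.$$

It vanishes at the points $s_ke_k$, of which $y/a$ is a convex combination. Together with (4.3) this gives

$$F(y/a)\le0<H(p)+c\le F(y). \tag{4.5}$$

By convexity $F(ty)>0$ for all $t\ge1$.

Consider the path that goes linearly from $\eta$ to $A^Ty$ and then follows $tA^Ty$, $t\ge1$. On the first part $\Lambda\ge\Lambda(\eta)$ and $h\le|y|=h(\eta)$, so that $\Lambda-h+c\ge H(p)+c>0$. On the second part $\Lambda-h+c\ge F(ty)>0$. By Lemma 4.2, $K_c$ is unbounded. ∎

The last lemma gives the universal constant. The idea is that the change of measure associated with one station has too little entropy to overload any other.

**Lemma 4.4** *If $0<c\le\frac34\underline c$, then $B_c$ is a $c$-barrier.*

**Proof** Let $\ell(z)\doteq z\log z-z+1$. We first show that for every $j$

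$$\mathcal E_j\doteq E_\lambda\,\ell\left(e^{s_jW_j}\right)=s_j\Lambda_j'(s_j)-\Lambda_j(s_j)\le c/3. \tag{4.6}$$

The function $g\doteq1-\Lambda_j'$ is concave and decreasing. Its integral over $[0,s_j]$ is $c$, and its integral over $[s_j,\hat s_j]$ is $c_j-c$. Let $\alpha\doteq g(s_j)>0$ and $\beta\doteq-g'(s_j)>0$, so that $\mathcal E_j=c-\alpha s_j\in[0,c]$. Bounding $g$ by its tangent at $s_j$ on each of the two intervals gives

$$\mathcal E_j\le\frac{\beta s_j^2}2,\qquad c_j-c\le\frac{\alpha^2}{2\beta}.$$

Hence $4\mathcal E_j(c_j-c)\le(c-\mathcal E_j)^2$. Since $c_j-c\ge c/3$, this is impossible if $\mathcal E_j>c/3$, and (4.6) follows.

Suppose now that $p\in\partial^+B_c$ and $H(p)+c>0$. Let $\eta$, $y$, $a$ and $F$ be as in the last proof, and let $\hat a\doteq\sum_ky_k/\hat s_k$. Since $F(\hat s_ke_k)=c-c_k<0$, we have $F(y/\hat a)\le0$. If $\hat a\le1$, then $y$ lies between $y/a$ and $y/\hat a$, which contradicts (4.5). Hence $\hat a>1$.

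Define

$$\varrho_k(p)\doteq E_\lambda\int_0^\infty A_{k,\xi(t)}\,e^{p_{\xi(t)}}dt.$$

We have $e^{Y(\eta)}-1=\int_0^\infty\eta_{\xi(t)}\exp\left(\int_t^\infty\eta_{\xi(s)}ds\right)dt$. The Markov property, together with $p=\psi(\eta)$ and $\eta\le A^Ty$, therefore gives

$$\Lambda(\eta)=E_\lambda\int_0^\infty\eta_{\xi(t)}e^{p_{\xi(t)}}dt\le\sum_ky_k\varrho_k(p). \tag{4.7}$$

The function $\varrho_k$ is convex and nondecreasing, and $p\in B_c$. Using the Markov property once more,

$$\varrho_k(p)\le\max_j\varrho_k(p^j)\le\max_jE_\lambda\left[W_ke^{s_jW_j}\right].$$

Apply the inequality $bz\le e^b-1+\ell(z)$ with $b=\hat s_kW_k$ and $z=e^{s_jW_j}$. By (4.6),

$$\hat s_k\varrho_k(p)\le\Lambda_k(\hat s_k)+c/3=\hat s_k-c_k+c/3\le\hat s_k-c.$$

It now follows from (4.3) and (4.7) that

$$H(p)=\Lambda(\eta)-|y|\le-\sum_ky_k\left(1-\varrho_k(p)\right)\le-c\hat a<-c.$$

This contradiction completes the proof. ∎

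**Proof of Theorem 4.1.** Part (a) follows from Lemmas 4.3 and 4.4. If $c<c^*$ then $K_c$ is bounded, and so $K_c=B_c$. Thus $V_c(x)=\max_k\langle p^k,x\rangle$, which is continuous in $c$. Part (b) now follows from Theorem 3.1.

For (c) it suffices to find $c_0\in(0,c^*)$ such that $U_{c_0,0}$ is finite everywhere. Take $c$, $c'$ and $R_0$ as in Theorem 3.1(a). Starting from $|z|\le R_0$, define a cycle as follows. For one unit of time use a feedback that always serves some nonempty class. Then use the feedback of Theorem 3.1(a) until $|X|\le R_0$.

The length $\tau$ of the cycle satisfies $E_ze^{c\tau}\le e^cE_ze^{V_{c'}(X(1))}<\infty$. Let $\Gamma$ be the event that the origin is not visited in the cycle. Its probability is less than one, because each served job moves along a shortest route to the exit with positive probability. By dominated convergence, $\max_{|z|\le R_0}E_z[e^{c_0\tau};\Gamma]<1$ for small $c_0\in(0,c)$. Repeating cycles and summing a geometric series gives $U_{c_0,0}(z)<\infty$. Theorem 3.1(a) extends this to all initial states. ∎

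**Remark** The feedback of Theorem 3.1(a) maximizes $\langle u,w(\Pi(x))\rangle$. The weights $w_i(\Pi(x))$ are nonnegative and vanish at empty classes. In a multiclass network each station can therefore serve a nonempty class of largest weight, and the policy is work conserving. More generally, the feedback controls used above can be chosen among the maximal elements of $\mathcal U$. Since lower bounds are preserved when controls are removed, Theorem 4.1 remains true when only these elements are allowed.

## 5 The Differential Game

We now turn to the infinite time game of [2]. In this section the functions $H_u$ need not come from a network.

**Condition 5.1** *For each $u$ in the finite set $\mathcal U$, the function $H_u:\mathbb R^d\to\mathbb R$ is convex and $H_u(0)=0$. The directions of constraint are $\gamma_i=e_i-\sum_{j\ge1}P_{ij}e_j$, where $P$ is substochastic with zero diagonal and spectral radius less than one.*

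For these directions the Skorokhod Map on $\mathbb R^d_+$ is well defined and Lipschitz continuous [10, 7]. Consequently, given $x\in\mathbb R^d_+$ and a locally integrable $\beta$, there is a unique absolutely continuous $\phi:[0,\infty)\to\mathbb R^d_+$ with $\phi(0)=x$ such that almost everywhere

$$\dot\phi=\beta+\sum_{i:\phi_i=0}a_i\gamma_i,\qquad a_i\ge0. \tag{5.1}$$

Moreover, $|\dot\phi|$ is bounded by a constant multiple of $|\beta|$.

Let $L_u\ge0$ be the Legendre transform of $H_u$, and let $\sigma\doteq\inf\{t:\phi(t)=0\}$. The minimizing player selects a measurable control $u(\cdot)$. The maximizing player selects a nonanticipating map $\nu$ from such controls to locally integrable functions $\beta$. The value is

$$\mathcal V_c(x)\doteq\sup_\nu\inf_{u(\cdot)}\limsup_{T\to\infty}\int_0^{T\wedge\sigma}\left[c-L_{u(t)}(\nu[u](t))\right]dt. \tag{5.2}$$

When $\sigma<\infty$ this is the payoff of [2, Section 4], where controls with $\sigma=\infty$ are excluded from the infimum. That convention is not suitable for entropy costs, since the maximizing player could then obtain an infinite value simply by stopping all service. In (5.2) the player is charged for doing so.

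Let $H\doteq\min_uH_u$, and define $K_c$ and $V_c$ as in Section 2, with

$$\mathcal C=\{p:\langle p,\gamma_i\rangle\ge0,\ i=1,\dots,d\}. \tag{5.3}$$

This cone contains $\mathbf 1$. It lies in $\mathbb R^d_+$ because $p\ge Pp$ implies $p\ge P^np\to0$.

**Theorem 5.1** *Assume Condition 5.1 and let $c>0$. If $K_c$ is bounded, then $\mathcal V_c=V_c$ on $\mathbb R^d_+$. Otherwise $\mathcal V_c=V_c=\infty$ on $(0,\infty)^d$.*

**Remark** For a network with deterministic routes, that is, with $P_{ij}\in\{0,1\}$, the sets (2.4) and (5.3) coincide. The limit in (4.2) is then the value of the game.

**Proof** We first show that $\mathcal V_c\ge V_c$, which also proves the last sentence. If the maximizing player responds to $u$ with a point of the subdifferential $\partial H_u(0)$, then $L_u=0$. Thus $\mathcal V_c\ge0$, and

$$K\doteq\{p\in\mathcal C:\langle p,x\rangle\le\mathcal V_c(x)\text{ for all }x\in\mathbb R^d_+\}$$

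is a lower set. It suffices to show that $K$ is a $c$-barrier.

Let $\bar p\in K$ satisfy $2\delta\doteq H(\bar p)+c>0$. Let $p'\doteq\bar p+\varepsilon\mathbf 1$, with $\varepsilon\in(0,1)$ so small that $H(p')+c\ge\delta$. Up to a time $T$, let the maximizing player respond to $u$ with some $\beta_u\in\partial H_u(p')$. Then $|\dot\phi|\le b$, where $b$ does not depend on $\varepsilon$. By (5.1) and $p'\in\mathcal C$,

$$c-L_u(\beta_u)=c+H_u(p')-\langle p',\beta_u\rangle\ge\delta-\langle p',\dot\phi\rangle.$$

If $\sigma\le T$, the payoff is at least $\langle p',x\rangle$. If not, let the player continue from time $T$ with a strategy that guarantees $\langle\bar p,\phi(T)\rangle-1$. The payoff is then at least

$$\langle p',x\rangle+\delta T-\varepsilon(|x|+bT)-1.$$

Choose $\varepsilon$ with $\varepsilon b<\delta$, and then $T$ large, depending on $x$. We obtain $p'\in K$, and so $\bar p\notin\partial^+K$.

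Next suppose that $K_c$ is bounded, and let $r\doteq\max_{p\in K_c}|p|$, which is positive because $H(0)+c>0$. Fix $x\ne0$, a strategy $\nu$, and $\varepsilon\in(0,|x|)$. We construct a control in stages $n=0,1,\dots$. Stage $n$ ends when $|\phi|$ first reaches $\varepsilon_n\doteq2^{-n}\varepsilon$, and it uses the functions $f$ and $\Pi$ of Lemma 2.3 with $K=K_c$ and $M=\varepsilon_n/r$. During this stage $H(\Pi(\phi))+c\le0$.

At the start of the stage, select $u$ to minimize $H_u(\Pi(\phi))$. Hold this value until $H_u(\Pi(\phi(t)))+c$ reaches $\varepsilon e^{-t}$, then select a minimizer again, and continue in this way. Since $\nu$ is nonanticipating, a later choice does not change the earlier part of $\phi$.

The switching times within one stage cannot have a finite limit $t^*$. If they did, extend the control arbitrarily beyond $t^*$. The resulting $\phi$ is continuous at $t^*$, yet between any two consecutive switches one of finitely many continuous functions of $\phi$ increases by at least $\varepsilon e^{-t^*}$. If the ends of the stages have a finite limit, then $\phi$ vanishes at that time. Thus the control is defined on all of $[0,\sigma)$.

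If $p\in\mathcal C$ and $\langle p,\gamma_i\rangle>0$, then $p-te_i\in\mathcal C$ for small $t>0$. Lemma 2.3 therefore implies that $\langle\Pi(\phi),\gamma_i\rangle=0$ whenever $\phi_i=0$. Hence almost everywhere in each stage

$$\frac d{dt}f(\phi)=\langle\Pi(\phi),\beta\rangle\le H_u(\Pi(\phi))+L_u(\beta)\le\varepsilon e^{-t}-c+L_u(\beta).$$

The function $f$ is nonnegative. It is at most $V_c(x)$ at the start of stage $0$, and at most $r\varepsilon_{n-1}$ at the start of stage $n\ge1$. Summing over the stages gives, for all $T$,

$$\int_0^{T\wedge\sigma}\left[c-L_{u(t)}(\beta(t))\right]dt\le V_c(x)+2r\varepsilon+\varepsilon.$$

Since $\nu$ and $\varepsilon$ are arbitrary, $\mathcal V_c(x)\le V_c(x)$. ∎

## 6 Three Examples

The first two examples concern the network of [2, Section 5]. Jobs arrive at rate $\lambda$ and pass through classes $1,2,3,4$ in order. Station $A$ serves classes $1$ and $4$, and station $B$ serves classes $2$ and $3$. Both loads are less than one. The four control values used in [2] are the maximal elements of $\mathcal U$, and they give the same $H$ on $\mathcal C$.

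**Example 1: Solution of the Risk-sensitive Problem of Atar and Dupuis.** Let $s_A$ and $s_B$ be the smallest positive roots of

$$\frac{\lambda\mu_1\mu_4}{(\mu_1-s)(\mu_4-s)}=\lambda+s-c,\qquad\frac{\lambda\mu_2\mu_3}{(\mu_2-s)(\mu_3-s)}=\lambda+s-c,$$

respectively. Let $\alpha_i\doteq\log[\mu_i/(\mu_i-s_A)]$ for $i=1,4$, and $\alpha_i\doteq\log[\mu_i/(\mu_i-s_B)]$ for $i=2,3$. By Theorems 4.1 and 5.1, for $c<c^*$ the value of the game in [2, Example 3] is

$$V_c(x)=\left[\alpha_1x_1+\alpha_4(x_1+x_2+x_3+x_4)\right]\vee\left[\alpha_2(x_1+x_2)+\alpha_3(x_1+x_2+x_3)\right].$$

It is also the limit of $n^{-1}\log U_{c,R}(\lfloor nx\rfloor)$ for all large $R$, and for $R=0$ when $c$ is small.

**Example 2: Failure of the Limit for Exact Emptying.** Let all $\mu_i=1$. Then $s_A=s_B\doteq s$, and

$$\underline c=1+\lambda-\tfrac32(2\lambda)^{1/3}.$$

For $c\le\underline c$ and $p\in\partial^+B_c$ we have $\lambda(e^{p_1}-1)\le s-c$, while (4.4) gives $h(w(p))\ge s$. Hence $H(p)+c\le0$, and so $c^*=\underline c$. In particular, for $\lambda=10^{-4}$ and $c=0.91$ we have $c<0.912<c^*$, and the game has a finite value.

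Nevertheless $U_{c,0}(x)=\infty$ for every $x\ne0$. To see this let $\kappa\doteq1+\lambda-c=0.0901$, so that $\kappa^4\le\lambda$. Let $J(t)$ be the smallest nonempty class, with $J=5$ at the origin. Under any control, $J$ is reset to $1$ at rate $\lambda$ and increases by one at a rate of at most one. Put $\varphi_j\doteq\kappa^{j-1}$ for $j\le4$ and $\varphi_5\doteq0$. When $J(t)=j\le4$, the drift of $e^{ct}\varphi_{J(t)}$ is at least

$$e^{ct}\left(\varphi_{j+1}+\lambda-\kappa\varphi_j\right)\ge0.$$

Therefore $e^{cT}\mathbb P(\sigma_0>T)\ge\kappa^3$ for all $T$, and $Ee^{c\sigma_0}=\infty$. A few jobs can keep the network from emptying, an effect that is invisible on the scale of the game.

**Example 3: A Loss of One Ninth.** We show that the constant $3/4$ in Theorem 4.1 cannot be replaced by any number larger than $8/9$, even for two stations in series. The construction makes the two service times of a job strongly dependent. Such dependence is known to affect the tail of the stationary sojourn time [12], and the distribution we use is suggested by the extremal case of Hardy's inequality.

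Let $S\in\{1,\dots,L\}$ satisfy $\mathbb P(S\ge n)=2/[n(n+1)]$ for $n\le L$. Jobs arrive at rate $\lambda$. Each requires $S$ exponential phases of mean $1$ at station 1, followed by $S+2$ exponential phases of mean $\theta$ at station 2. The class of a job is its current phase at station 1, or the number of phases remaining at station 2.

In phase $n$ at station 1, the mean remaining work at that station is

$$m_n\doteq\sum_{l=n}^L\frac{n(n+1)}{l(l+1)}<n+1,$$

while the mean work for station 2 is $\theta(m_n+n+1)$. Hence

$$E_iW_2>2\theta E_iW_1\qquad\text{for every class }i. \tag{6.1}$$

Let $\lambda^0$ and $\theta^0$ be the parameter values for which $\rho_1=\rho_2=1$, and let $v_k$ be the corresponding value of $E_\lambda W_k^2$. Then $v_2=(\theta^0\chi)^2v_1$, where

$$\chi^2\doteq\frac{E[(S+2)(S+3)]}{E[S(S+1)]}.$$

As $L\to\infty$ we have $ES<2$ and $ES^2\to\infty$, and so $\chi\to1$. Fix $b\in(0,1/3)$. Since $1+b<2(1-b)$, we can fix $L$ and $t$ such that

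$$1+b<t<2(1-b)/\chi.$$

For small $\varepsilon>0$ choose $\lambda$ and $\theta$ so that $\rho_k=1-\varepsilon\sqrt{2v_k}$. By Taylor's theorem, if $s=\varepsilon\tau\sqrt{2/v_k}$ then

$$\varepsilon^{-2}\left[s-\Lambda_k(s)\right]\to2\tau-\tau^2$$

as $\varepsilon\to0$, locally uniformly in $\tau\ge0$. By concavity $\underline c/\varepsilon^2\to1$. Moreover, for $c\doteq(1-b^2)\varepsilon^2$ the two roots of $s-\Lambda_k(s)=c$ correspond in the limit to $\tau=1\pm b$.

Let $\bar s\doteq\varepsilon t\sqrt{2/v_1}$. For small $\varepsilon$ this exceeds the larger root for station 1, and

$$\frac{\bar s}{s_2(c)}\to\frac{t\theta^0\chi}{1-b}<2\theta^0.$$

Since $\psi_i(sA_k)=sE_iW_k+O(s^2)$, inequality (6.1) gives $\psi(\bar sA_1)\le p^2$ for small $\varepsilon$. Hence $\psi(\bar sA_1)\in K_c$. For all $s\ge\bar s$ we have $\Lambda_1(s)-s+c>0$, and so $K_c$ is unbounded by Lemma 4.2. Thus $c^*\le c$, and

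$$\limsup_{\varepsilon\to0}c^*/\underline c\le1-b^2.$$

Letting $b\uparrow1/3$, we conclude that the infimum of $c^*/\underline c$ over all networks covered by Theorem 4.1 lies in $[3/4,8/9]$. We have not determined its exact value.
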